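# A Cube-Root Barrier to Matching the Best Rolling Window under Temporal Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Huang and Wang select a rolling window for predictive inference so that the coverage error at any given time is at most $\min_k\{\text{drift over }k\text{ periods}+k^{-1/2}\}$, up to logarithmic factors. In experiments, their method also roughly matches the time-averaged coverage error of the best fixed window. We show that no procedure has both properties for all drifts. We fix the miscoverage level and observe one independent, continuously distributed score in each of $T$ periods. On an explicit drift, one fixed window has average error $O(T^{-1/2}\log^{3/2}T)$, while every procedure obeying their inequality has average error $\Omega(\log^{-2}T)$.

We then determine the trade-off. Suppose the average error must be within a constant factor of the best window's, plus a slack of order $\varepsilon\in[T^{-1/4},1]$. Up to logarithmic factors, the best possible replacement for $k^{-1/2}$ is
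$$k^{-1/2}+\min\{k^{-1/3},(\varepsilon k)^{-1}\}.$$
No such conflict arises when the benchmark is the best of at most $T$ exponentially weighted quantiles.

## 1 Introduction

A method for calibrating prediction sets under drift can be judged by its coverage at a specified time, or by its coverage error averaged over a long deployment. Han, Huang and Wang (2024a), henceforth HHW, use both criteria for their adaptive rolling window (ARW). Their theorem says that at each time, ARW attains the smallest bias-variance *bound* over all windows. Their experiments compare its mean absolute coverage error (MAE) with the *actual* MAE of fixed windows and of exponentially weighted quantiles. This suggests strengthening the theorem, for ARW or some other procedure, to cover the second comparison. We determine how far that is possible.

**Main contributions.** All results assume a fixed miscoverage level and one independent score per period, with a continuous CDF.

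1. We construct a drift on which a fixed window has MAE $O(T^{-1/2}\log^{3/2}T)$, while every procedure with HHW's guarantee has MAE $\Omega(\log^{-2}T)$.
2. For slack $\varepsilon\ge T^{-1/4}$, we find the best pointwise guarantee compatible with matching the best window, up to logarithmic factors. Its stochastic term is $k^{-1/3}$ for $k\le\varepsilon^{-3/2}$. The rate $k^{-1/3}$ remains attainable with slack $O(\sqrt{\log T/T})$.
3. We show that the rate $k^{-1/2}$, up to logarithmic factors, is compatible with matching the best of at most $T$ exponentially weighted quantiles, with slack $O(\sqrt{\log T/T})$.

Here "matching" always allows a constant factor. The cube root comes from comparing two delays. A long window needs about $hk$ periods to move past a fraction $h$ of the last $k$ scores. A statistician needs about $h^{-2}$ periods to check whether the move was justified. When $h\ll k^{-1/3}$, the move ends before it can be checked.

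**Related works.** Adaptive window selection is studied by Mazzetto and Upfal (2023) and Han, Huang and Wang (2024b). ARW builds on the method of Goldenshluger and Lepski (2008). Weighted conformal thresholds for drifting data are due to Barber et al. (2023).

Liang, Ren and Chen (2026) determine the minimax cumulative coverage error under change points and bounded variation, up to logarithmic factors. Halkiewicz (2026) studies rolling windows under Hölder drift. Minimax lower bounds of this kind apply to fixed windows too, so they do not separate adaptive procedures from the best window. Gui, Barber and Ma (2026) study the cost of a different constraint, long-run empirical coverage.

The closest earlier phenomenon is the conflict between global and pointwise risk in function estimation (Cai, Low and Zhao, 2007; see also Brown and Low, 1996). The penalty there is logarithmic, whereas our ratio is nearly $\sqrt T$. Our testing step is the usual two-point argument. What is new is a drift that a window follows almost without error, and an algorithm attaining the resulting bound.

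The algorithm borrows two ideas. Budgeted departures from a baseline appear in conservative bandits (Wu et al., 2016). Our aggregation step combines the comparison tests of Yatracos (1985) and Bousquet, Kane and Moran (2019) with exponential weights (Cesa-Bianchi and Lugosi, 2006). Gasparin and Ramdas (2024) also aggregate conformal sets by weighted voting. We claim no novelty for that step.

**Notation.** Fix $\alpha\in(0,1)$, and put $\gamma=1-\alpha$ and $p_0=\min\{\alpha,\gamma\}$. Positive constants $c,C,c_1,C_0,C_1$ depend only on $\alpha$, and the unnumbered ones may change between lines. We write $[n]=\{1,\dots,n\}$, $x_\pm=\max\{\pm x,0\}$ and $1/0=\infty$. Quantiles are left quantiles.

**Outline.** Section 2 states the problem and Section 3 gives the construction. Section 4 describes the algorithm and Section 5 presents the trade-off. Section 6 discusses limitations. Proofs are in the appendices.

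## 2 Problem setup

### 2.1 Two measures of coverage error

Fix a horizon $T\ge3$. An *environment* is a sequence of continuous CDFs $F_1,\dots,F_T$. It generates independent conformity scores $u_t\sim F_t$. This is HHW's quantile estimation problem with batch size one.

A *procedure* outputs thresholds $\hat q_t\in[-\infty,\infty]$, where $\hat q_t$ depends on $u_1,\dots,u_t$, on $T$ and on an independent random seed. It is *predictable* if $\hat q_t$ does not use $u_t$. The prediction set with threshold $x$ has training-conditional coverage $F_t(x)$. Define
$$e_t(x)=F_t(x)-\gamma,\qquad \mathrm{MAE}(\hat q)=\frac1T\sum_{t=1}^T\mathbb E|e_t(\hat q_t)|,\qquad \phi(t,k)=\max_{t-k<j\le t}\|F_j-F_t\|_\infty .$$

We use HHW's oracle inequality in the following form, which follows from the constants in their Appendix A.3. For every environment, $t$ and $\delta\in(0,1)$, ARW with hyperparameter $\delta/(4t^2)$ satisfies, with probability at least $1-\delta$,
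$$|e_t(\hat q_t)|\le\min_{k\in[t]}\Big\{6\phi(t,k)+30\sqrt{\log(8t^2/\delta)/k}\Big\}.\tag{1}$$

### 2.2 Benchmarks

The *fixed window* $\mathcal V_k$ outputs $\hat q_{t,k}$, the $\lceil\gamma n\rceil$-th smallest of $u_{t-n+1},\dots,u_t$, where $n=\min\{k,t\}$. For $\rho\in(0,1)$, the *exponentially weighted quantile* $\mathcal W_\rho$ outputs the $\gamma$-quantile of the distribution with mass proportional to $\rho^i$ at $u_{t-i}$ for $1\le i<t$, and to $1$ at $+\infty$.

**Problem 1.** Which inequalities of the form (1) can a procedure satisfy if, in every environment, its MAE is at most a constant times that of the best benchmark, plus $\varepsilon$?

For windows, the answer will be expressed through
$$\psi_\varepsilon(k)=k^{-1/2}+\min\{k^{-1/3},(\varepsilon k)^{-1}\}\asymp\begin{cases}k^{-1/3},&k\le\varepsilon^{-3/2},\\ (\varepsilon k)^{-1},&\varepsilon^{-3/2}\le k\le\varepsilon^{-2},\\ k^{-1/2},&k\ge\varepsilon^{-2}.\end{cases}\tag{2}$$

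## 3 A drift that favors one window

The lower bound needs a pointwise guarantee at only one scale.

**Definition 3.1.** A procedure is *$(K,\varphi,h)$-reliable* if $\mathbb P(|e_t(\hat q_t)|\le h)\ge3/4$ for every environment and every $t\in\{K,\dots,T\}$ with $\phi(t,K)\le\varphi$.

**Theorem 3.1 (Cost of reliability).** There are constants $c_1,C_1$ with the following property. Let $K$ be a positive integer with $C_1K\le T$, and let $\sqrt{\log T/K}\le h\le c_1K^{-1/3}$. Let $k$ be any integer in $[\sqrt{KT},2\sqrt{KT}]$.

(a) In some environment, $\mathrm{MAE}(\mathcal V_k)\le C_1\sqrt{K/T}$, while every $(K,C_1h^4K,h)$-reliable procedure has MAE at least $c_1/(hK)$.

(b) In some environment, $\mathrm{MAE}(\mathcal V_k)\le C_1(h^2+\sqrt{K/T})$, while every $(K,0,h)$-reliable procedure has MAE at least $c_1/(hK)$.

The environments do not depend on the procedure. The full proof is in Appendix A.1.

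*Proof sketch.* We alternate long phases of negative and positive scores, with supports shrinking toward zero. The phase lengths are chosen so that the window contains exactly one whole phase of the opposite sign. Its quantile is then the $r$-th most extreme score of the current phase, with $r\asymp K$. Such a running record can follow a fast trend without lag.

Within a phase, we make the record advance at a known speed. The distributions are nearly constant on blocks of length $3K$, and each has a gap in its support around the record's position. Once per block, the record crosses a component of mass $4h$ in about $h^{-2}$ periods. Meanwhile we move mass $4h$ from the lower tail to the upper tail, so the window keeps exact coverage.

That transfer is too brief to detect. Without it the last $K$ periods would be nearly stationary, and following the window would violate reliability. A reliable procedure therefore stays behind, and loses about $h\cdot h^{-2}$ per block. ∎

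**Corollary 3.1.** Let $A\ge1$ and $T\ge CA^8\log^3T$. There is an environment in which
$$\min_{k\in[T]}\mathrm{MAE}(\mathcal V_k)\le \frac{CA^4\log^{3/2}T}{\sqrt T}\qquad\text{and}\qquad \mathrm{MAE}(\hat q)\ge\frac{c}{A^5\log^2T}$$
for every procedure $\hat q$ that satisfies, in every environment and at each $t$, with probability at least $3/4$,
$$|e_t(\hat q_t)|\le A\min_{k\in[t]}\big\{\phi(t,k)+\sqrt{\log T/k}\big\}.\tag{3}$$

By (1), ARW with any $\delta\in[1/T,1/4]$ satisfies (3) with $A=68$. The good window is one of ARW's own candidates. This does not contradict (1), because $\phi(t,k)$ is large for that window.

## 4 Methodology

Our algorithm lets ARW overrule each benchmark within a budget, and then aggregates the corrected benchmarks. Its inputs are $\varepsilon\in[0,1]$ and $\delta\in(0,1)$. Put $\ell=C_0\log(T/\delta)$ for a large constant $C_0$.

### 4.1 Predictable benchmarks

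For $i\ge0$, let $\omega_i=\mathbf 1\{i<k\}$ for a window and $\omega_i=\rho^i$ for exponential weights. Define
$$Z_t(x)=\mathbf 1\{u_t\le x\}-\gamma,\qquad S_t(x)=-\gamma+\sum_{i=1}^{t-1}\omega_iZ_{t-i}(x),\qquad w_t=\inf\{x:S_t(x)\ge0\}.$$
For real $x$, we have $w_t\le x$ if and only if $S_t(x)\ge0$. For exponential weights, $w$ is $\mathcal W_\rho$. For a window, $w_t$ is $\hat q_{t,k}$ computed with $u_t$ replaced by $+\infty$.

Let $a_t$ be the output of ARW on $u_1,\dots,u_{t-1}$ with failure probability $e^{-\ell}$, and let $a_1=0$.

### 4.2 Guarding one benchmark

For windows, set $h_n=\ell^2\psi_\varepsilon(n)$. For exponential weights, set $h_n=\ell^2n^{-1/2}$ and $\varepsilon=0$. A *scale* is a power of two $K\le T$ with $h_K\le p_0/16$. It is *prepaid* if $\varepsilon K^{2/3}>1$.

We create one *guard* for each scale $K$ and each positive multiple $b<T$ of $K$. Write $h=h_K$ and $m=\lceil\ell^2/h^2\rceil$.

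- The guard's interval $[q^-,q^+]$ joins the empirical $(\gamma-4h)$- and $(\gamma+4h)$-quantiles of $u_{b-K+1},\dots,u_b$.
- The guard is *alive* when $b<t\le b+2K$. Such a period is an *exit* if $w_t\notin[q^-,q^+]$. Its sign is $\sigma_t=1$ if $w_t>q^+$, and $\sigma_t=-1$ if $w_t<q^-$.
- At a prepaid scale, the guard is *licensed* from the start. Otherwise it becomes licensed after its $m$-th exit, provided that $\sum\sigma_jZ_j(w_j)\ge hm/2$ over its first $m$ exits.
- The guard has a *debt*, initially zero. It is *active* when it is alive and licensed and its debt is at most $\ell/h$.

**Algorithm 1 (Guarded benchmark).** In period $t$:

1. Each active guard proposes the projection of $w_t$ onto its interval. Let $\underline w_t$ and $\overline w_t$ be the minimum and maximum of $w_t$ and all proposals.
2. Output $\tilde w_t$, the projection of $a_t$ onto $[\underline w_t,\overline w_t]$.
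3. Observe $u_t$. If $\underline w_t<w_t$, add $-Z_t(\underline w_t)$ to the debt of one guard that proposed $\underline w_t$. If $\overline w_t>w_t$, add $Z_t(\overline w_t)$ to the debt of one guard that proposed $\overline w_t$. Break ties by a fixed order.

### 4.3 Aggregation

**Algorithm 2 (Weighted median of guarded benchmarks).** Run Algorithm 1 separately on $N\le T$ benchmarks to obtain $\tilde w^1,\dots,\tilde w^N$. Start with uniform weights $\pi_1$, and let $\eta=\sqrt{2\log T/T}$. In period $t$:

1. Output a $\pi_t$-weighted median $\hat q_t\in\{\tilde w_t^1,\dots,\tilde w_t^N\}$.
2. Set $z_t^i=1$ if $\tilde w^i_t<\hat q_t$, and $z_t^i=-1$ if $\tilde w_t^i>\hat q_t$. Give the remaining indices a common value in $[-1,1]$ such that $\sum_i\pi_t^iz_t^i=0$. This is possible because $\hat q_t$ is a median.
3. Observe $u_t$ and set $\pi_{t+1}^i\propto\pi_t^i\exp\{\eta z_t^iZ_t(\hat q_t)\}$.

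## 5 Theoretical analysis

**Theorem 5.1 (Upper bounds).** Algorithm 2 is predictable, and the following hold in every environment.

(a) With the windows $k\in[T]$ as benchmarks,
$$\mathrm{MAE}(\hat q)\le\frac{72}{\alpha}\min_{k\in[T]}\mathrm{MAE}(\mathcal V_k)+4\varepsilon+5\sqrt{\frac{\log T}{T}},$$
and with probability at least $1-\delta$, for all $t\in[T]$,
$$|e_t(\hat q_t)|\le C\min_{k\in[t]}\big\{\ell^{1/2}\phi(t,k)+\ell^{5/2}\psi_\varepsilon(k)\big\}.$$

(b) With a fixed set $\mathcal R$ of at most $T$ decay rates as benchmarks,
$$\mathrm{MAE}(\hat q)\le36\min_{\rho\in\mathcal R}\mathrm{MAE}(\mathcal W_\rho)+5\sqrt{\frac{\log T}{T}},$$
and the pointwise bound in (a) holds with $k^{-1/2}$ in place of $\psi_\varepsilon(k)$.

The proof is in Appendix A.3. The two families differ because a window can move when old scores expire, even against the evidence in recent scores. Exponential discounting shrinks all old weights in the same proportion, which rules this out.

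**Theorem 5.2 (Matching lower bound).** Let $A,M\ge1$, $\varepsilon\in[T^{-1/4},1]$, $K\in[T]$ and $\psi\ge0$. Suppose that in every environment a procedure satisfies
$$\mathrm{MAE}(\hat q)\le M\min_{k\in[T]}\mathrm{MAE}(\mathcal V_k)+\varepsilon$$
and $\mathbb P(|e_t(\hat q_t)|\le A\phi(t,K)+\psi)\ge3/4$ for each $t\in\{K,\dots,T\}$. Then
$$\psi\ge\frac{c\,\psi_\varepsilon(K)}{A^{1/3}M\sqrt{\log T}}.$$

The proof is in Appendix A.2. Rescaling $\varepsilon$ by a constant changes $\psi_\varepsilon$ by at most a constant factor. So for $\varepsilon\ge T^{-1/4}$, all three regimes of (2) are optimal up to logarithmic factors, even if $A$ and $M$ may be polylogarithmic. A smaller slack is a stronger requirement, so it forces the cube-root rate for all $K\le T^{3/8}$.

**Example 5.1 (Inflating the constant).** Suppose we want a stochastic term $\Lambda k^{-1/2}$ for all $k$. For $\varepsilon\in[T^{-1/4},1]$, we have $\max_{k\in[T]}\sqrt k\,\psi_\varepsilon(k)\asymp\varepsilon^{-1/4}$. Thus slack of order $\varepsilon$ requires $\Lambda=\varepsilon^{-1/4}$ up to logarithmic factors, and this suffices.

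**Example 5.2 (Change points only).** Suppose a procedure promises error $O(\sqrt{\log T/K})$, with probability $3/4$, only when the last $K$ distributions are identical. Take $K=\lceil T^{1/3}\rceil$ in Theorem 3.1(b). The procedure then has MAE $\Omega(T^{-1/6}/\sqrt{\log T})$ in an environment where a window has MAE $O(T^{-1/3}\log T)$. Even this weaker promise costs a polynomial factor.

## 6 Discussions

HHW's inequality can be extended to compete with exponential weights, at a logarithmic cost. It cannot be extended to compete with fixed windows unless its stochastic term is weakened to (2).

Several questions remain open. We have not matched the logarithmic factors, and we have not determined the whole curve for $\varepsilon<T^{-1/4}$. We treat only batches of size one. Finally, our environments have gaps in their supports and are tuned to one window length. They say nothing against ARW's reported empirical performance, and a comparison with the best window may be possible under density assumptions.

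## A Proofs

### A.1 Proof of Theorem 3.1

Set
$$H=4h,\qquad L=3K,\qquad \tau=\Big\lfloor\frac{p_0}{24H^2}\Big\rfloor,\qquad d=\frac{6LH}{p_0}.$$
Since $h^2K\ge\log T\ge1$ and $h^3K\le c_1^3$, a small enough $c_1$ ensures
$$H\le p_0/2,\qquad \tau\ge c\,h^{-2},\qquad 1\le d\le\tau\le K.$$
Take $g=d$ for part (a) and $g=0$ for part (b).

**Step 1: a sequence tracked by its running record.** For $p\in\{\alpha,\gamma\}$, a *$p$-sweep* is the following sequence of independent variables $v_1,v_2,\dots$. Block $n\ge0$ consists of the indices $nL<s\le(n+1)L$. For $s$ in block $n$, let $\beta_n=nL+K$, $Y\sim\mathrm{Unif}(\beta_n,\beta_n+\tau)$ and $\lambda_s=H\,\mathbb P(Y\le s)$. Then $v_s$ has this mixture law:

| Component | Law | Weight |
|---|---|---|
| low | $\mathrm{Unif}(-1,0)$ | $1-p-\lambda_s$ |
| middle | law of $Y+g\,\mathrm{sign}(Y-s)$ | $H$ |
| high | $\mathrm{Unif}((n+2)L,(n+3)L)$ | $p-H+\lambda_s$ |

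The middle component lies in $[nL,(n+1)L]$, and the CDF $G_s$ of $v_s$ is continuous.

Let $s>3L$ and $|x-s|\le d$. Then $0<(n-1)L<x<(n+2)L$, so
$$G_s(x)-(1-p)=H\big[\mathbb P(Y+g\,\mathrm{sign}(Y-s)\le x)-\mathbb P(Y\le s)\big].\tag{4}$$
If $g=d$, this is zero. If $g=0$, its absolute value is at most $(Hd/\tau)\mathbf 1\{\beta_n-d\le s\le\beta_n+\tau+d\}$. These bounds sum to at most $4Hd$ over a block.

Let $r_p=\lceil2pL\rceil$, and let $R_s$ be the $r_p$-th largest of $v_1,\dots,v_s$. We claim that
$$\mathbb P(|R_s-s|>d)\le1/T\qquad\text{for }s>3L.\tag{5}$$

For $|x-s|\le d$, put $N_s(x)=\#\{j\le s:v_j>x\}$. Then $R_s>x$ if and only if $N_s(x)\ge2pL$. Only blocks $n-3,\dots,n$ contribute, so $N_s(x)$ is a sum of at most $4L$ independent indicators.

If $H$ were zero, the high components of blocks $n-3,n-2,n-1$ would cover $((n-1)L,(n+2)L)$ with intensity $p$. The mean of $N_s(x)$ would then be
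$$p((n+2)L-x)+p(s-nL)=p(2L+s-x).$$
The actual law of each $v_j$ is within total variation distance $H$ of that case. Since $pd\ge6LH$,
$$\mathbb EN_s(s-d)\ge2pL+2LH,\qquad \mathbb EN_s(s+d)\le2pL-2LH.$$
Hoeffding's inequality bounds the probability in (5) by $2e^{-2LH^2}\le2T^{-96}$, which proves the claim.

**Step 2: making the window compute the record.** Put
$$\nu=\lceil\gamma k\rceil,\qquad U=\nu-r_\gamma,\qquad D=k-\nu+1-r_\alpha,\qquad W=k-U-D.$$
Then $W=r_\alpha+r_\gamma-1\in[1,2L]$. For large $C_1$, we have $k\le T$ and $U,D\ge p_0k/2\ge10L$.

The environment consists of cycles $i=1,2,\dots$, truncated at time $T$. Cycle $i$ has two phases, and all sweeps are independent.

- The *rising phase* is the first $U$ terms of an $\alpha$-sweep, sent by a fixed increasing affine map into $(-1/i,-1/(i+1))$.
- The *falling phase* follows. It is the first $D$ terms of a $\gamma$-sweep, sent by a fixed decreasing affine map into $(1/(i+1),1/i)$.

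Consider the $s$-th period of a phase in a cycle $i\ge2$, with $s>3L$.

In a rising phase, the window contains the $s$ current scores, all $D$ scores of the preceding falling phase, and $U+W-s\in[0,U]$ scores of the preceding rising phase. The second group lies above the current scores and the third lies below. The window's quantile is its $(k-\nu+1)$-th largest score, and $k-\nu+1=D+r_\alpha$. It is therefore the image of $R_s$.

In a falling phase, the window contains the $s$ current scores, all $U$ scores of the preceding rising phase, and $D+W-s\in[0,D]$ scores of the preceding falling phase. Now the second group lies below and the third lies above. Since $\nu=U+r_\gamma$, the quantile is the $r_\gamma$-th smallest current score. This is again the image of $R_s$.

In both cases, $|e_t(\hat q_{t,k})|=|G_s(R_s)-(1-p)|$. The periods we have excluded number at most
$$k+6L\lceil T/(U+D)\rceil\le C\sqrt{KT}.$$
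By (4) and (5), $\mathrm{MAE}(\mathcal V_k)\le C\sqrt{K/T}$ when $g=d$. When $g=0$, each of at most $CT/L$ blocks adds at most $4Hd$ to the total error. This adds at most $Ch^2$ to the MAE.

**Step 3: a reliable procedure stays behind.** Fix a complete block $n$ of a rising phase and an integer $s\in(\beta_n+\tau/2,\beta_n+\tau]$. Let $t$ be the corresponding period. Note that $\lambda_s\ge2h$.

Define a second environment $(F_j^0)$ by replacing $\lambda_j$ with $0$ in the mixture weights throughout this block. Leave everything else unchanged. The last $K$ periods up to $t$ lie in the block. Each middle component is within Kolmogorov distance $g/\tau$ of the law of $Y$. Hence the second environment has
$$\phi(t,K)\le 2Hg/\tau .$$
This is at most $C_1h^4K$ in part (a), and it is zero in part (b). By reliability, the event $\mathcal A=\{F_t^0(\hat q_t)\le\gamma+h\}$ has probability at least $3/4$ in the second environment.

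Up to time $t$, the two environments differ in at most $\tau$ periods. In each of them,
$$\mathrm{KL}(F_j\|F_j^0)\le\chi^2(F_j\|F^0_j)\le H^2\Big(\frac1\gamma+\frac1{\alpha-H}\Big)\le\frac{3H^2}{p_0}.$$
The total divergence is at most $1/8$. By Pinsker's inequality, $\mathcal A$ has probability at least $1/2$ in the original environment.

On $\mathcal A$, the threshold lies below the high component, where $F_t^0$ is at least $\gamma+H$. If it lies above the low component, then $F_t(\hat q_t)=F_t^0(\hat q_t)-\lambda_s\le\gamma-h$. Otherwise $F_t(\hat q_t)\le\gamma-\lambda_s\le\gamma-h$. Thus $\mathbb E|e_t(\hat q_t)|\ge h/2$.

Each such block contains at least $\tau/2$ choices of $s$. There are at least $\lfloor T/(U+D)\rfloor\lfloor U/L\rfloor\ge cT/K$ such blocks. Therefore $\mathrm{MAE}(\hat q)\ge ch\tau/K\ge c_1/(hK)$. ∎

### A.2 Proofs of Corollary 3.1 and Theorem 5.2

*Corollary 3.1.* Take $K=\lceil C'A^8\log^3T\rceil$ and $h=2A\sqrt{\log T/K}$, so that $h^3K\le8/(A\sqrt{C'})$. For a large constant $C'$, we have $h\le c_1K^{-1/3}$ and $AC_1h^4K\le h/2$. Then (3) implies $(K,C_1h^4K,h)$-reliability. Apply Theorem 3.1(a), noting that $hK\le CA^5\log^2T$. ∎

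*Theorem 5.2.* Lemma B.4 gives $\psi\ge cK^{-1/2}$. For a small constant $\kappa\le c_1$, put
$$h=\kappa\min\{(AK)^{-1/3},(M\varepsilon K)^{-1}\}.$$
It remains to show that $\psi\ge ch/\sqrt{\log T}$. If $h<\sqrt{\log T/K}$, this follows from $\psi\ge cK^{-1/2}$.

Otherwise $K^{-1/2}\le h\le\kappa/(\varepsilon K)$, so $K\le\kappa^2\varepsilon^{-2}$. Since $\varepsilon\ge T^{-1/4}$, we obtain $C_1K\le T$ and $\sqrt{K/T}\le\varepsilon$. Also $AC_1h^4K\le C_1\kappa^3h\le h/2$.

If $\psi\le h/2$, the procedure is therefore $(K,C_1h^4K,h)$-reliable. Theorem 3.1(a) then gives
$$\frac{c_1M\varepsilon}{\kappa}\le\frac{c_1}{hK}\le MC_1\varepsilon+\varepsilon,$$
which is false for small $\kappa$. Hence $\psi>h/2$. ∎

### A.3 Proof of Theorem 5.1

Call an event *negligible* if its probability is at most $T^Ce^{-c\ell}$, where $c$ and $C$ do not depend on $C_0$. We discard at most $T^C$ such events over all benchmarks, guards and periods. For large $C_0$, their union has probability at most $\delta/T$.

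We may also assume $\ell\ge\max\{16,\,1+\log_2T,\,\log(8T^2)\}$. There are then at most $\ell$ scales. Each satisfies $h\le1/32$, $h^2K\ge\ell^4$ and $m\le2\ell^2/h^2$.

Fix a benchmark $w$. For a guard, let $\mathcal P$ be the set of its first $m$ exits, or of all its exits if there are fewer. Exits and their signs are predictable. By the Azuma–Hoeffding inequality, outside a negligible event,
$$\Big|\sum_{j\in\mathcal P}\sigma_j\big(Z_j(w_j)-e_j(w_j)\big)\Big|\le\sqrt{\ell m}\le hm/4.\tag{6}$$

**Step 1: average error of Algorithm 1.** By monotonicity, $|e_t(\tilde w_t)|\le e_t(\overline w_t)_++e_t(\underline w_t)_-$. Moreover,
$$e_t(\overline w_t)_+\le|e_t(w_t)|+e_t(\overline w_t)\mathbf 1\{\overline w_t>w_t\},$$
$$e_t(\underline w_t)_-\le|e_t(w_t)|-e_t(\underline w_t)\mathbf 1\{\underline w_t<w_t\}.$$
The first line uses $x_+=x+x_-$ and $e_t(\overline w_t)_-\le e_t(w_t)_-$, and the second is symmetric. The terms with indicators are the conditional means of the amounts added to debts. So if $X$ is the sum of all final debts,
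$$\mathbb E\sum_t|e_t(\tilde w_t)|\le2\,\mathbb E\sum_t|e_t(w_t)|+\mathbb EX.$$

An unlicensed guard has zero debt. Any other guard has debt at most $\ell/h+1\le2\ell/h$.

A prepaid scale has $h\ge\ell^2/(\varepsilon K)$ and at most $T/K$ guards. All prepaid scales together thus contribute at most $2\varepsilon T$ to $X$.

At any other scale, (6) shows that a licensed guard has $\sum_{j\in\mathcal P}|e_j(w_j)|\ge hm/4\ge\ell^2/(4h)$. Its debt is therefore at most $8/\ell$ times the benchmark's total error during its life. At most $2\ell$ guards are alive at once, so these scales contribute at most $16\sum_t|e_t(w_t)|$.

On the discarded events we use $X\le2T$. Altogether,
$$\mathrm{MAE}(\tilde w)\le18\,\mathrm{MAE}(w)+2\varepsilon+2/T.\tag{7}$$

**Step 2: an inaccurate benchmark has exited often.** Call $(t,K)$ *calm* if $K$ is a scale, $3K\le t$ and $\phi(t,3K)\le h=h_K$. Fix such a pair, and consider the guard of scale $K$ with $b+K<t\le b+2K$. Its fitting data lie in the last $3K$ periods. Work on the event of Lemma B.1, which gives
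$$2h\le e_t(q^+)\le6h,\qquad -6h\le e_t(q^-)\le-2h.\tag{8}$$
Put $\theta=4\sqrt\ell\,h\ge16h$.

*Claim. Outside negligible events, if $K$ is not prepaid and $|e_t(w_t)|>\theta$, then the guard has at least $m$ exits before $t$.*

Let $\mu=\sum_{i\ge0}\omega_i$, which equals $k$ or $1/(1-\rho)$.

*Case 1: $\mu\le h^{-2}$.* Here noise alone causes many exits. Let $J=\lceil\mu\log(4\mu/\gamma)\rceil$. Then $\sum_{i\ge J}\omega_i\le\gamma/4$, and $J\le\ell h^{-2}\le K/\ell^3$ for large $C_0$.

Fix $x_0$ with $e_t(x_0)=7h$. The variables $\xi_j=\mathbf 1\{F_j(u_j)\le\gamma+8h\}$ are i.i.d., and $\mathbf 1\{u_j\le x_0\}\le\xi_j$ in the last $3K$ periods. For $b<j\le b+K$, define
$$E_j=\Big\{\sum_{i=1}^{J-1}\omega_i(\xi_{j-i}-\gamma)\le0\Big\}.$$
On $E_j$ we have $S_j(x_0)\le-\gamma+\gamma/4<0$. Thus $w_j>x_0>q^+$, and $j$ is an exit.

We check that $\mathbb P(E_j)\ge c$. The sum defining $E_j$ has mean at most $8h\mu\le8\sqrt\mu$, and its terms are bounded by one. Since $\sum_{i\ge0}\omega_i^2\ge\mu/2$, its variance is at least $(\alpha\gamma/2)(\mu/2-2)$. The Berry–Esseen theorem gives the bound when $\mu$ exceeds a constant depending on $\alpha$. For smaller $\mu$, the length $J$ is bounded, and all the $\xi_{j-i}$ vanish with probability at least $(\alpha/2)^J$.

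Events $E_j$ in one residue class modulo $J$ are independent, and each class has at least $\ell$ members. Apply Hoeffding's inequality in each class. Outside negligible events, there are at least $cK/2$ exits. This exceeds $m$ for large $C_0$.

*Setup for the remaining cases.* Let $\sigma$ be the sign of $e_t(w_t)$. Choose real $x_1,x_2$ with $e_t(x_1)=7\sigma h$ and $e_t(x_2)=\sigma\theta$. They exist by continuity, and can be fixed in advance for each possible sign. We use two consequences of the definition of $w$ and of (8):

- $\sigma S_t(x_2)\le0$.
- A period $j\in(b,t)$ is an exit if $\sigma S_j(x_1)<0$ or $\sigma S_j(x_2)<0$.

*Case 2: a window with $h^{-2}<k\le K$.* Lemma B.1 gives
$$\sigma\sum_{i=1}^{k-1}Z_{t-i}(x_2)\ge(k-1)(\theta-h-2\sqrt\ell\,h)\ge(k-1)h>1.$$
This contradicts $\sigma S_t(x_2)\le0$, so the case does not occur.

*Case 3: a window with $k>K$.* By Lemma B.1, at least $K(\theta-7h-4h)\ge hK$ of $u_{t-K},\dots,u_{t-1}$ lie between $x_1$ and $x_2$. Hence $\sigma S_t(x_1)\le-hK$. For a window, $|S_{j+1}(x)-S_j(x)|\le1$. Therefore $t-n$ is an exit whenever $1\le n<hK$.

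Since $K$ is not prepaid, $h\ge\ell^2K^{-1/3}$. Thus $hK\ge\ell^6/h^2>m$. This is the only place where the cube root is needed.

*Case 4: exponential weights with $\mu>h^{-2}$.* For integers $n\in[h^{-2},K]$, put
$$\Sigma_n=\sum_{i=1}^n\rho^iZ_{t-i}(x_2),\qquad \Omega_n=\sum_{i=1}^n\rho^i.$$
Since $\rho>1-h^2$, we have $\Omega_n\ge h^{-2}/4$. By Hoeffding's inequality, outside a negligible event,
$$\sigma\Sigma_n\ge(\theta-h)\Omega_n-\sqrt{\ell\,\Omega_n}\ge h\Omega_n>1.$$
The identity $\rho^nS_{t-n}(x_2)=S_t(x_2)-\Sigma_n+\gamma(1-\rho^n)$ now gives $\sigma S_{t-n}(x_2)<0$. There are at least $K-h^{-2}\ge m$ exits, and the claim is proved.

**Step 3: accuracy at calm pairs.** We show that outside negligible events,
$$|e_t(\tilde w_t)|\le\theta=4\sqrt\ell\,h_K\quad\text{for every calm }(t,K).\tag{9}$$

The event (8) is determined at time $b$. On it, every amount added to the guard's debt before $t$ has conditional mean at most $-h$ and a range of length one. By Hoeffding's lemma, $\exp(8h\cdot\text{debt})$ is a supermartingale up to time $t$. By Ville's inequality, the debt exceeds $\ell/h$ before $t$ with probability at most $e^{-8\ell}$. Discard this event.

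If $|e_t(w_t)|>\theta$, the guard is also licensed at $t$. This is automatic at a prepaid scale. At other scales the claim supplies $m$ exits. Each has $\sigma_je_j(w_j)\ge h$ by (8) and calmness, so (6) shows that the licensing test is passed. The guard is therefore active, and its proposal has absolute error at most $6h$.

Hence $[\underline w_t,\overline w_t]$ always contains a point $y$ with $|e_t(y)|\le\theta$, namely $w_t$ or that proposal. Next, $\phi(t-1,K)\le2h$, so (1) gives, outside a negligible event,
$$|e_t(a_t)|\le h+12h+30\sqrt{2\ell/K}\le14h\le\theta.$$
The projection $\tilde w_t$ lies between $a_t$ and $y$. This proves (9).

**Step 4: conclusion.** Fix $3\le k\le t$, since smaller $k$ give trivial bounds. Let $K$ be the largest power of two with $3K\le k$ and $\phi(t,3K)\le h_K$. It exists because $h_1\ge1$.

The sequence $nh_n$ is nondecreasing. By maximality of $K$, either $6K>k$, or $\phi(t,k)\ge\phi(t,6K)>h_{2K}\ge h_K/2$. In both cases,
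$$h_K\le6h_k+2\phi(t,k).$$
If $K$ is a scale, apply (9). Otherwise use $|e_t(\tilde w_t)|\le1\le16h_K/p_0$. This gives the stated pointwise bounds for every guarded benchmark, and $\hat q_t$ equals one of them.

Finally, (7) and Lemma B.3 give, for each benchmark $w$,
$$\mathrm{MAE}(\hat q)\le36\,\mathrm{MAE}(w)+4\varepsilon+5\sqrt{\log T/T}.$$
This proves (b). Part (a) follows from Lemma B.2. ∎

## B Technical lemmas

**Lemma B.1.** With probability at least $1-2T^2e^{-2\ell}$, the following holds for all $t$, $h$ and intervals $I\subseteq[T]$ with $\max_{j\in I}\|F_j-F_t\|_\infty\le h$. The empirical CDF of $\{u_j\}_{j\in I}$ is uniformly within $h+\sqrt{\ell/|I|}$ of $F_t$. For each $y\in(0,1)$, its $y$-quantile $q$ satisfies $|F_t(q)-y|\le h+\sqrt{\ell/|I|}$.

*Proof.* The variables $V_j=F_j(u_j)$ are i.i.d. uniform. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their empirical CDF on $I$ is uniformly within $\sqrt{\ell/|I|}$ of the uniform CDF, except with probability $2e^{-2\ell}$. Take a union bound over $I$. The first assertion follows from
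$$\{V_j<F_t(x)-h\}\subseteq\{u_j\le x\}\subseteq\{V_j\le F_t(x)+h\}.$$
It also holds for left limits, since $F_t$ is continuous. The level $y$ lies between the left limit and the value of the empirical CDF at $q$, which gives the second assertion. ∎

**Lemma B.2.** The predictable version $w$ of $\mathcal V_k$ satisfies $\mathrm{MAE}(w)\le(2/\alpha)\,\mathrm{MAE}(\mathcal V_k)$.

*Proof.* We have $\min\{u_t,w_t\}\le\hat q_{t,k}\le w_t$. Condition on $u_1,\dots,u_{t-1}$ and write $e=e_t(w_t)\le\alpha$. If $e\le0$, then $|e_t(\hat q_{t,k})|\ge|e|$. If $e>0$, the uniformity of $F_t(u_t)$ gives
$$\mathbb E|e_t(\hat q_{t,k})|\ge\int_0^e(\alpha-y)\,dy\ge\alpha e/2.\qquad∎$$

**Lemma B.3.** In Algorithm 2, $\mathrm{MAE}(\hat q)\le2\,\mathrm{MAE}(\tilde w^i)+\sqrt{2\log T/T}$ for every $i$.

*Proof.* The numbers $g_t^i=z_t^iZ_t(\hat q_t)$ lie in $[-1,1]$ and have $\pi_t$-mean zero. Hence $\sum_i\pi_t^ie^{\eta g_t^i}\le e^{\eta^2/2}$. Multiplying over $t$ gives $N^{-1}\exp(\eta\sum_tg_t^i)\le e^{T\eta^2/2}$, so $\sum_tg_t^i\le\sqrt{2T\log T}$.

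By monotonicity, $|e_t(\hat q_t)-e_t(\tilde w_t^i)|=z_t^i\big(e_t(\hat q_t)-e_t(\tilde w^i_t)\big)$. Therefore
$$|e_t(\hat q_t)|\le z_t^ie_t(\hat q_t)+2|e_t(\tilde w_t^i)|.$$
The first term on the right is the conditional mean of $g_t^i$. Sum over $t$ and take expectations. ∎

**Lemma B.4 (Standard two-point bound).** If $K\le T$ and a procedure is $(K,0,\psi)$-reliable, then $\psi\ge p_0/(12\sqrt K)$.

*Proof.* Let $\zeta=p_0/(4\sqrt K)$. Let $F$ be uniform on $(0,1)$, and let $F'$ have density $1+\zeta/\gamma$ on $(0,\gamma)$ and $1-\zeta/\alpha$ on $(\gamma,1)$. Then $K\chi^2(F'\|F)=K\zeta^2/(\alpha\gamma)\le1/16$. By Pinsker's inequality, the laws of $K$ i.i.d. samples are at total variation distance less than $1/2$.

Suppose $\psi<\zeta/3$. Then $|F(x)-\gamma|\le\psi$ implies
$$F'(x)\ge(\gamma-\psi)(1+\zeta/\gamma)>\gamma+\psi.$$
So the success events at time $K$ under $F$ and $F'$ are disjoint. They cannot both have probability $3/4$ under their respective laws. ∎
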